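# What a Sampled CNN-Based Adaptive Controller Learns from Its Own Chattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter studies what the convolutional neural network (CNN)-based adaptive controller of Ryu and Choi learns when it runs with a small sampling period $h$. It is assumed that the reference is periodic, the learning rate is scalar, the sliding gain dominates the uncompensated dynamics, and resonance is excluded by a generic condition or a vanishing dither. In continuous time, such a controller stops adapting after a finite time. The sampled controller instead has three properties as $h\to0$: 1) on times of order $1/h$, it performs supervised learning of the unknown policy, with a weight decay created by chattering; 2) if past inputs are averaged before being stacked, its weights follow an explicit flow, which for scalar plants descends a regularized logarithmic loss; and 3) under the gain condition of the original stability theorem, its long-run mean policy error is at least one third of the mean policy magnitude, for every depth, width and initialization. The constant $1/3$ is sharp. With positive damping and a sufficiently large sliding gain, every weight except the output bias is erased.

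## I. Introduction

Lyapunov-based adaptation laws allow all layers of a neural network controller to be updated online. Ryu and Choi [1], building on the deep neural network (DNN) controller of [2], obtained such a law for a CNN that reads stacked sensor histories. Their controller combines a sign term, a gradient update driven by the tracking error, and the e-modification of [3]. It is intended to learn a desired control policy, but its stability theorem concerns only tracking.

Learning guarantees for deep controllers have relied on an additional signal. In [4], an observer supplies a prediction error, and the weights converge to a neighborhood of their ideal values under persistent excitation and a convexity assumption. The gradient-flow framework of [5] likewise starts from a prediction loss. The e-modification is usually regarded as causing little bias, since it vanishes with the tracking error [3], [5].

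A sampled sign term, however, keeps the error chattering. Its periodic orbits were studied in [6], [7], and the mean response of a chattering relay is classically described by an equivalent gain [8]. Chattering is also known to inflate adaptive switching gains [9]. In sigma-delta modulation, the same recursion is analyzed as a rotation of the circle [10], [11]. These works do not identify what a network in the loop learns, and classical averaging for sampled adaptive systems [12] does not cover this discontinuous fast motion.

This letter shows that the chattering error behaves, on average, like $h$ times the sum of the policy error and a uniform random vector. The gradient term therefore receives the policy error without an observer, while the e-modification rectifies the chattering into weight decay. The results assume a periodic reference, a scalar learning rate, a dominating sliding gain, and either nonresonance or a vanishing dither. Theorems 1 and 2 give the effective learning law. Theorem 3 proves approach to the stationary set of an explicit objective in the undamped symmetric case and the scalar case, with averaged past inputs and no convexity assumption. Theorem 4 shows that the gain condition certifying stability in [1] prevents accurate learning. The rotation picture comes from [10], [11], and the invariant-measure and level-set arguments follow standard methods [13], [14].

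## II. Problem Formulation

The following notation is used.

- $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_q$ is the $q$-norm, and $x_{(i)}$ is the $i$th element of $x$.
- $\Theta\triangleq\{\theta\in\mathbb R^\Xi:\|\theta\|\le\bar\theta\}$. Its nearest-point projection is $\Pi$, and its normal cone at $\theta$ is $\mathcal N(\theta)$.
- $\langle\cdot\rangle$ is the mean over one period $T$.
- $\mathbf 1$ is the vector of ones, and $\operatorname{sgn}$ acts elementwise.
- Constants $C$ and $O(\cdot)$ do not depend on $h$, the step index or the initial data.

Consider the system
$$\dot x=f(x,t)+u,\qquad x,u\in\mathbb R^n,\tag{1}$$
with tracking error $e\triangleq x-x_d$. The unknown function $f$ and the reference $x_d$ are smooth and $T$-periodic in $t$. Define
$$F(t,e)\triangleq f(x_d(t)+e,t)-\dot x_d(t),\qquad \Lambda(t)\triangleq F(t,0).$$
Along the reference, $\Lambda$ is the lumped term that the network in [1] should approximate, and $-\Lambda$ is the desired policy.

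With learning rate $\Gamma=\gamma I$, $\gamma>0$, the controller of [1] is
$$u=-\Phi(X,\theta)-k_s\operatorname{sgn}(e),\qquad 
\dot\theta=\operatorname{proj}\big[\gamma\Phi'^\top Pe-\rho\|e\|\theta\big].\tag{2}$$
Here $\Phi'\triangleq\partial\Phi/\partial\theta$, $\rho\ge0$, $A_c$ is Hurwitz, and $P\triangleq-A_c^{-\top}$. Put $a\triangleq\|A_c^{-1}\|$. For $\rho>0$, the stability theorem of [1] requires
$$k_s\ge\beta_1\beta_2^2+\bar\Delta,\qquad 
\beta_1\triangleq\frac\rho\gamma,\qquad 
\beta_2\triangleq\frac{\Phi'_M(1+a)+\beta_1\bar\theta}{2\beta_1},\tag{3}$$
where $\Phi'_M$ bounds $\|\Phi'(X,\theta)\|$ over all $X$ and $\theta\in\Theta$, and $\bar\Delta\ge0$ bounds the approximation and Taylor errors. The goal is to describe the long-run weights of a sampled implementation of (2).

## III. Controller Design

### A. CNN Architecture

The network is that of [1], with tanh activations and any numbers of layers, filters and nodes. Write $\theta=(b,\psi)$, where $b$ is the output bias. Then
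$$\Phi(X,\theta)=b+V^\top\phi(X,\psi),$$
where the output matrix $V$ is part of $\psi$ and the hidden features satisfy $\phi(X,0)=0$. Since $X$ enters through $\alpha_1\tanh(X)$, the network and each of its derivatives are bounded over all $X$ and $\theta\in\Theta$. Both factors of $V^\top\phi$ vanish at $\psi=0$. Hence, for some constant $H$,
$$\|\Phi\|\le\Phi'_M\|\theta\|,\qquad \|\partial\Phi/\partial\psi\|\le H\|\psi\|.\tag{4}$$

### B. Control Law Development

**Assumption 1.** There are $R,c>0$ such that $\|e(0)\|_\infty\le R/2$ and
$$\|F(t,e)-\Phi(X,\theta)\|_\infty\le k_s-2c$$
for all $t$, $X$, $\theta\in\Theta$ and $\|e\|_\infty\le R$.

This assumption is separate from (3), and both hold for all large $k_s$. Under Assumption 1, each nonzero element of $e$ in the continuous-time loop approaches zero at speed at least $2c$. Thus $e=0$ for $t\ge R/(4c)$, and the weights are frozen from then on, however poor the approximation is.

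For the sampled controller, let $t_j\triangleq jh$, $e_j\triangleq e(t_j)$ and $s_j\triangleq\operatorname{sgn}(e_j)$, with $\operatorname{sgn}(0)=1$. Let $\Phi_j$ and $\Phi_j'$ be evaluated at $(X(t_j),\theta_j)$. The implementation is
$$u(t)=-\Phi_j-k_ss_j+\sigma\omega_j,\qquad t\in[t_j,t_{j+1}),\tag{5}$$
$$\theta_{j+1}=\Pi\big[\theta_j+h\gamma\Phi_j'^\top Pe_j-h\rho\|e_j\|_q\,\theta_j\big].\tag{6}$$
The index $q$ is $2$, as in [1], or $1$. The optional dither has amplitude $\sigma\ge0$, and the $\omega_j$ are independent and uniform on $[-1,1]^n$. The initial weights $\theta_0\in\Theta$ and the bounded prehistory are arbitrary. The *policy error* is
$$r_j\triangleq\Lambda(t_j)-\Phi_j.$$

### C. Network Input Matrix Design

The rows of $X(t)$ are the values of $\alpha_2[e^\top,x^\top,\bar u^\top]$ at the times $t-iT_s$, $0\le i<n_0$. In [1], $\bar u=u$, which makes the control law implicit. Two explicit versions are considered:

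- the *raw record* $\bar u(t)=u(t-T_d)$, for any fixed $T_d>0$;
- the *averaged record* $\bar u(t)=T_s^{-1}\int_{t-T_s}^tu$.

For the averaged record, let $X_d(t)$ be the matrix obtained from $e=0$, $x=x_d$ and $u=-\Lambda$, and define
$$r(t,\theta)\triangleq\Lambda(t)-\Phi(X_d(t),\theta).$$

**Assumption 2.** One of the following holds.

- **(N)** The record is averaged and $\sigma=0$. For every $\theta\in\Theta$ and nonzero $\ell\in\mathbb Z^n$, the set $\{t:\ell^\top r(t,\theta)\in k_s\mathbb Z\}$ has measure zero.
- **(D)** The record is of either type, and $\sigma=\sigma(h)$ satisfies $\sigma\to0$ and $\sigma^2/h\to\infty$ as $h\to0$.

Case (N) is deterministic, so expectations can be omitted there. Appendix B shows that it is generic for analytic data. Section VI shows that Assumption 2 cannot simply be dropped.

## IV. Weight Adaptation Law

The chattering is first written as a perturbed rotation of a torus and is then averaged out of (6).

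### A. Error Dynamics in the Chattering Band

Identify $Q\triangleq[-k_s,k_s)^n$ with the torus $\mathbb R^n/2k_s\mathbb Z^n$. Define
$$y_j\triangleq e_j/h-k_ss_j,\qquad t_*\triangleq R/(2c)+n_0T_s+1.$$

**Lemma 1.** *Let Assumption 1 hold, with $\sigma\le c$ and $4k_sh\le R$. Then $\|e(t)\|_\infty<2k_sh$ for $t\ge R/(2c)$. For $t_j\ge t_*-1$, one has $y_j\in Q$ and*
$$e_{j+1}/h=y_j+r_j+\sigma\omega_j+O(h),\tag{7}$$
$$y_{j+1}\equiv y_j+r_j+k_s\mathbf 1+\sigma\omega_j+O(h)\pmod{2k_s}.\tag{8}$$
*For the averaged record, also $X(t_j)=X_d(t_j)+O(h)$.*

*Proof.* While $\|e\|_\infty\le R$, Assumption 1 gives $c\le-s_{j,(i)}\dot e_{(i)}\le2k_s-c$ on $[t_j,t_{j+1})$. Induction over the steps yields
$$|e_{(i)}(t)|\le\max\{R/2-ct,\ (2k_s-c)h\}.$$
Thus the error never leaves the region, the stated bound holds, and $y_j\in Q$.

Integrating $\dot e=F(t,e)+u$ over one step gives (7). Since $-k_ss_{j+1}\equiv k_s\mathbf 1$, (8) follows. Integrating over $[t-T_s,t]$ instead gives $\int u=-\int\Lambda+O(h)$, which proves the last claim. ∎

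### B. Derivation of the Effective Law

Write (6) as $\theta_{j+1}=\Pi[\theta_j+h^2v_j]$. By Lemma 1, $v_j$ is bounded for $t_j\ge t_*-1$. A *block* consists of $M\triangleq\lceil T/h\rceil$ consecutive steps starting at some $p$ with $t_p\ge t_*$. The weights move by $O(h)$ during a block.

For $U$ uniform on $[-1,1]^n$, define
$$m(r)\triangleq\mathbb E\|r+k_sU\|_q,\qquad c_n\triangleq\mathbb E\|U\|_q\ge\tfrac12 .$$
The function $m$ is convex and even, so
$$m(r)\ge m(0)=k_sc_n.\tag{9}$$
The update $v_j$ will be compared with the supervised update
$$\bar v_j\triangleq\gamma\Phi_j'^\top Pr_{j-1}-\rho\,m(r_{j-1})\,\theta_j,\tag{10}$$
which uses the unknown policy error directly. Let
$$\varepsilon_p\triangleq\Big\|\frac1M\sum_{j=p}^{p+M-1}(v_j-\bar v_j)\Big\|,\qquad \varepsilon(h)\triangleq\sup\mathbb E\,\varepsilon_p,$$
where the supremum is over all blocks and admissible initial data.

**Theorem 1.** *Under Assumptions 1 and 2, $\varepsilon(h)\to0$ as $h\to0$.*

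*Proof.* For $z=(B,r,\theta)$ and $y\in Q$, put
$$G(z,y)\triangleq\gamma B^\top Py-\rho\big(\|r+y\|_q-m(r)\big)\theta.$$
This function is Lipschitz on bounded sets, and $G(z,\cdot)$ has mean zero on $Q$. With $z_j\triangleq(\Phi_j',r_{j-1},\theta_j)$, (7) gives
$$v_j-\bar v_j=G(z_j,y_{j-1})+O(h+\sigma).\tag{11}$$
Case (D) is completed in Appendix A.

In case (N), take any sequence of periods $h\to0$, initial data and blocks. It suffices to find a subsequence along which $\varepsilon_p\to0$. By compactness, one may assume that $\theta_p\to\theta$ and that the empirical measures of the points
$$(t_{j-1}\bmod T,\ y_{j-1}),\qquad p\le j<p+M,$$
converge weakly to a measure $\nu$ on $(\mathbb R/T\mathbb Z)\times Q$. The time marginal of $\nu$ is uniform.

By Lemma 1, the continuous map
$$(t,y)\mapsto(t,\ y+r(t,\theta)+k_s\mathbf 1)$$
sends each point to within $o(1)$ of its successor, uniformly over the block. Hence it preserves $\nu$. Let $\hat\nu_\ell(t)$ be the conditional mean of $\exp(\mathrm i\pi\ell^\top y/k_s)$ given $t$. Invariance implies
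$$\hat\nu_\ell(t)\Big[\exp\Big(\frac{\mathrm i\pi}{k_s}\ell^\top\big(r(t,\theta)+k_s\mathbf 1\big)\Big)-1\Big]=0$$
for almost every $t$. For $\ell\ne0$, the bracket is nonzero almost everywhere by (N). Thus all these Fourier coefficients vanish, and $\nu$ is the uniform product measure.

On the block, $z_j=z(t_{j-1})+o(1)$, where $z(t)\triangleq(\Phi'(X_d(t),\theta),r(t,\theta),\theta)$. The function $G(z(t),y)$ is bounded and has $\nu$-integral zero. On the torus, it is discontinuous only on the faces of $Q$, which are $\nu$-null. Its empirical means therefore tend to zero, and (11) gives $\varepsilon_p\to0$. ∎

## V. Convergence Analysis

For the averaged record, define the Lipschitz vector field
$$g(\theta)\triangleq\gamma\big\langle\Phi'(X_d,\theta)^\top Pr(\cdot,\theta)\big\rangle-\rho\big\langle m(r(\cdot,\theta))\big\rangle\theta$$
and consider the projected flow in the slow time $\tau=h(t-t_p)$:
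$$\frac{d\vartheta}{d\tau}\in g(\vartheta)-\mathcal N(\vartheta).\tag{12}$$
For a Lipschitz field on a compact convex set, this inclusion has a unique global Lipschitz solution from each initial point [15]. Wherever the derivative $\vartheta'$ exists, it is orthogonal to $\mathcal N(\vartheta)$. Hence $g(\vartheta)^\top\vartheta'=\|\vartheta'\|^2$ and $\|\vartheta'\|\le\|g(\vartheta)\|$ almost everywhere.

**Theorem 2.** *Let Assumptions 1 and 2 hold with the averaged record. Let $t_p\ge t_*$, and let $\vartheta$ solve (12) with $\vartheta(0)=\theta_p$. For every $S>0$, there is $C_S$, independent of $p$ and the initial data, such that for small $h$,*
$$\mathbb E\max_{0\le i\le S/h^2}\|\theta_{p+i}-\vartheta(ih^2)\|^2\le C_S\big(\varepsilon(h)+h\big).$$

*Proof.* Put $\zeta_j\triangleq\vartheta((j-p)h^2)$ and $D_j\triangleq\theta_j-\zeta_j$. The normal cone inequality $(g(\vartheta)-\vartheta')^\top(\theta_j-\vartheta)\le0$, integrated over one step, gives
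$$D_j^\top(\zeta_{j+1}-\zeta_j)\ge h^2D_j^\top g(\zeta_j)-Ch^4.$$
Since $\Pi$ is nonexpansive and fixes $\zeta_{j+1}$,
$$\|D_{j+1}\|^2\le\|D_j\|^2+2h^2D_j^\top\big(v_j-g(\zeta_j)\big)+Ch^4.$$

On a block starting at $l$, both $\theta_j$ and $\zeta_j$ move by $O(h)$. By Lemma 1 and a Riemann sum, the block mean of $\bar v_j$ is $g(\theta_l)+O(h)$. Summing and using the Lipschitz property of $g$ yields
$$\|D_{l+M}\|^2\le(1+Ch)\|D_l\|^2+Ch(\varepsilon_l+h).$$
There are $O(S/h)$ blocks, and $D_p=0$. The discrete Gronwall inequality gives $\max\|D_j\|^2\le C_Sh\sum_l(\varepsilon_l+h)$, with the sum over these blocks. Taking expectations completes the proof. ∎

In two cases, the flow descends an explicit objective.

**Theorem 3.** *Let Assumptions 1 and 2 hold with the averaged record. Suppose that either*

*(a) $\rho=0$, $A_c$ is symmetric, and $J(\theta)\triangleq\langle r^\top Pr\rangle$; or*

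*(b) $A_c=-I/a$, at least one of $n$ and $q$ equals $1$, and*
$$J(\theta)\triangleq\log\Big(nk_s^2+\big\langle\|r(\cdot,\theta)\|^2\big\rangle\Big)+\frac{\rho}{2\gamma ak_s}\|\theta\|^2.\tag{13}$$

*Let $\mathcal C\triangleq\{\theta\in\Theta:-\nabla J(\theta)\in\mathcal N(\theta)\}$ be the stationary set of $J$. Then*
$$\lim_{h\to0}\ \limsup_{L\to\infty}\frac1L\sum_{j<L}\mathbb E\operatorname{dist}(\theta_j,\mathcal C)=0.\tag{14}$$
*In case (N), moreover, $\lim_{h\to0}\limsup_{j\to\infty}\operatorname{dist}(\theta_j,\mathcal C)=0$.*

*Proof.* In case (a), $g=-w\nabla J$ with $w=\gamma/2$. In case (b), $|r_{(i)}|\le k_s$ by Assumption 1, so
$$m(r)=\sum_{i=1}^n\frac1{2k_s}\int_{r_{(i)}-k_s}^{r_{(i)}+k_s}|s|\,ds=\frac{nk_s^2+\|r\|^2}{2k_s}.$$
With $\mathcal E\triangleq\langle\|r\|^2\rangle$, it follows that
$$g=-\frac{\gamma a}2\nabla\mathcal E-\frac\rho{2k_s}(nk_s^2+\mathcal E)\theta=-w\nabla J,\qquad w=\frac{\gamma a}2(nk_s^2+\mathcal E).$$

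In both cases, almost everywhere along (12),
$$\frac{dJ}{d\tau}=-\frac{\|\vartheta'\|^2}{w}\le-\frac{\operatorname{dist}(g(\vartheta),\mathcal N(\vartheta))^2}{w}.$$
The graph of $\mathcal N$ is closed and $\Theta$ is compact. Thus, for each $\eta>0$, there is $d_\eta>0$ such that
$$dJ/d\tau\le-d_\eta\quad\text{whenever }\operatorname{dist}(\vartheta,\mathcal C)\ge\eta.\tag{15}$$
Since $J$ is bounded and nonincreasing along the flow, the mean of $\operatorname{dist}(\vartheta,\mathcal C)$ over $[0,S]$ is at most $\eta+C/(d_\eta S)$. Apply Theorem 2 on consecutive windows of slow length $S$. Letting $h\to0$, $S\to\infty$ and $\eta\to0$, in this order, proves (14).

Now assume (N) and fix $\eta$. The flow has bounded speed. By (15), a solution starting at distance at least $\eta$ from $\mathcal C$ lowers $J$ by some fixed $d>0$ in unit time. Sard's theorem, applied in the open ball and on its boundary, shows that the compact set $J(\mathcal C)$ has measure zero. Choose finitely many levels outside $J(\mathcal C)$ that cut $J(\Theta)$ into intervals shorter than $d/2$.

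For each level $\lambda$, the points with $J$ close to $\lambda$ are a positive distance from $\mathcal C$. Hence the time-one flow maps $\{J\le\lambda\}$ into $\{J\le\lambda-d'\}$ for some $d'>0$.

Put $K\triangleq\lceil h^{-2}\rceil$. By Theorem 2, for small $h$ the sequence $J(\theta_{p+iK})$, $i\ge0$, never crosses a level upward. It crosses one downward after each index with $\operatorname{dist}(\theta_{p+iK},\mathcal C)\ge\eta$. There are therefore only finitely many such indices. Applying this to $K$ consecutive values of $p$ proves the last claim. ∎

By (9), the decay in (10) persists even at zero policy error. Its strength relative to the gradient term is measured by
$$\mu\triangleq\frac{\rho k_sc_n}{\gamma a}.$$
The next theorem holds for every $n$, every Hurwitz $A_c$, both norms, and either record allowed by Assumption 2.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\rho>0$.*

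*(a) For every initialization,*
$$\liminf_{h\to0}\ \liminf_{L\to\infty}\frac1L\sum_{j<L}\mathbb E\|r_j\|\ \ge\ \frac{\mu}{\mu+\Phi_M'^2}\,\langle\|\Lambda\|\rangle.\tag{16}$$
*If the gain condition (3) holds, the right side is at least $\frac13\langle\|\Lambda\|\rangle$.*

*(b) Let $\bar r\triangleq\sup\|\Lambda(t)-\Phi(X,\theta)\|$ over all $t$, $X$ and $\theta\in\Theta$. If $\mu>H\bar r$, which is true for all large $k_s$, then*
$$\lim_{h\to0}\ \limsup_{j\to\infty}\mathbb E\|\psi_j\|=0.$$

*Proof.* The projection is radial, so $(1+\lambda_j)\theta_{j+1}=\theta_j+h^2v_j$ with $0\le\lambda_j\le Ch^2$. Summing over a block and using (10) gives
$$\theta_{p+M}=(1-\kappa_p)\theta_p+h^2\gamma\sum_j\Phi_j'^\top Pr_{j-1}+O\big(h(\varepsilon_p+h)\big),\tag{17}$$
where $\kappa_p\triangleq\sum_j(\lambda_j+h^2\rho\,m(r_{j-1}))$. By (9), $h^2M\gamma a\mu\le\kappa_p\le Ch<1$ for small $h$.

(a) Taking norms in (17) yields
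$$\|\theta_{p+M}\|\le(1-h^2M\gamma a\mu)\|\theta_p\|+h^2\gamma a\Phi_M'\sum_j\|r_{j-1}\|+Ch(\varepsilon_p+h).$$
Sum over consecutive blocks and take expectations. Since the weights are bounded and move by $O(h)$ within a block,
$$\frac\mu L\sum_{j<L}\mathbb E\|\theta_j\|\le\frac{\Phi_M'}L\sum_{j<L}\mathbb E\|r_j\|+C\big(\varepsilon(h)+h\big)+o(1)$$
as $L\to\infty$. By (4), $\|\Lambda(t_j)\|\le\|r_j\|+\Phi_M'\|\theta_j\|$. Each block mean of $\|\Lambda(t_j)\|$ equals $\langle\|\Lambda\|\rangle+O(h)$. Combining these facts with Theorem 1 proves (16).

Condition (3) implies $\beta_1k_s\ge(\beta_1\beta_2)^2\ge\Phi_M'^2(1+a)^2/4$. Therefore
$$\frac\mu{\Phi_M'^2}\ge c_n\frac{(1+a)^2}{4a}\ge c_n\ge\frac12,\tag{18}$$
and the fraction in (16) is at least $1/3$.

(b) Take the $\psi$-part of (17) and use (4):
$$\|\psi_{p+M}\|\le\big[1-h^2M\gamma a(\mu-H\bar r)\big]\|\psi_p\|+Ch(\varepsilon_p+h).$$
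Since $h^2M\ge hT$, iteration gives $\limsup_j\mathbb E\|\psi_j\|\le C(\varepsilon(h)+h)$, which tends to zero. Finally, $H$ and $\bar r$ do not depend on $k_s$, whereas $\mu$ is proportional to $k_s$. ∎

**Remark 1.** The persistent decay can be removed by replacing $\|e_j\|_q$ in (6) with $\|e_j-e_{j-1}+hk_ss_{j-1}\|_q$. By (7), this equals $h\|r_{j-1}\|_q+O(h(h+\sigma))$. Lemma 1 is unaffected. Theorems 1 and 2 then hold with $m(r)=\|r\|_q$, by deleting the second term of $G$ in the proof. Every exact fit is a rest point of the resulting vector field.

**Remark 2.** For $n\ge2$, $q=2$ and $\rho>0$, convergence of (12) is not claimed. If $A_c=-I/a$, each rest point is nevertheless stationary for $\mathcal E+\mu'\|\theta\|^2$ with some $\mu'\ge\mu$, by the formula for $g$. For the raw record, the network input itself chatters. Theorems 1 and 4 cover this case under (D), but no closed flow is asserted.

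## VI. Examples

The following example is solved analytically. Take any fixed architecture with the averaged record, and let
$$n=1,\quad A_c=-1,\quad \gamma=\rho,\quad x_d=0,\quad f\equiv\Lambda=\bar\theta/2,\quad R=\bar\theta.$$
As $\bar\theta\to0$, one can take $\Phi_M'\to1$ and, on $|e|\le R$, $\bar\Delta\to0$. Choose $k_s$ to give equality in (3). Then $k_s\to1$, and Assumption 1 holds for small $\bar\theta$.

### A. Sharpness of One Third

Use the dither (D). For small $\bar\theta$, the Hessian of (13) is at least $(1/k_s-O(\bar\theta))I$, so $J$ has exactly one stationary point. This point has $\psi=0$ and $b\in(0,\Lambda)$, with $r=\Lambda-b$ satisfying $r=m(r)b$. Hence
$$\frac r\Lambda=\frac{m(r)}{1+m(r)}\longrightarrow\frac13\qquad\text{as }\bar\theta\to0.$$
By Theorem 3, the constant $1/3$ in Theorem 4 cannot be increased.

### B. Resonant Locking

Now let $\sigma=0$ and $\psi_0=0$, so that $\psi_j=0$ for all $j$. For $\Lambda<1$ and small $h$, the intermediate value theorem gives a positive solution $\delta=O(h^2)$ of
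$$\frac{2\delta}{\gamma h^2}\Big(\frac1{1-\Lambda+\delta}+\frac1{1+\Lambda+\delta}\Big)=k_s-\delta.$$
Substitution in (5) and (6) shows that the two states
$$(e,b)=\Big(\frac{2\delta}{\gamma h(1-\Lambda+\delta)},\ \Lambda-\delta\Big),\qquad 
(e,b)=\Big(\frac{-2\delta}{\gamma h(1+\Lambda+\delta)},\ \Lambda+\delta\Big)$$
form an orbit of period two. Its policy error is $O(h^2)$, although (3) holds. Thus (16) can fail without Assumption 2.

### C. Effects of Design Parameters

- **Sampling period $h$.** The flow (12) does not contain $h$. Faster sampling slows both learning and forgetting, but leaves the bound (16) unchanged.
- **Sliding gain $k_s$ and damping factor $\rho$.** Their product sets the decay $\mu$. Increasing $k_s$ preserves (3), yet by Theorem 4(b) it eventually erases all filters, including pretrained ones.
- **Design matrix $A_c$.** For the choices $n=q=2$ and $A_c=-10I$ of [1], one has $c_2=(\sqrt2+\ln(1+\sqrt2))/3$. Under (3), the fraction in (16) then exceeds $0.69$ by (18). The simulations in [1] use $k_s=1$, which violates Assumption 1, so those runs are not covered.

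## VII. Conclusion and Future Work

This letter analyzed a sampled CNN-based adaptive controller with a periodic reference, a scalar learning rate, a dominating sliding gain, and either nonresonance or a vanishing dither. It established 1) an equivalent supervised learning law, 2) a limiting flow for the averaged record, with an explicit objective in the cases of Theorem 3, and 3) a sharp one-third lower bound on the relative policy error under the stability condition of [1]. Future work could address gains too small for Assumption 1 and the limiting weights for the raw record.

## Appendix

### A. Proof of Theorem 1 in Case (D)

Let $N\triangleq\lceil1/(\sigma\sqrt h)\rceil$. Then
$$\epsilon\triangleq Nh+\frac1{N\sigma^2}=O(\sqrt h/\sigma)\to0.$$
Take $h$ small enough that $N\ge2$ and $(N+1)h<1$, and also $(N+1)h<T_d$ for the raw record. Let $\mathcal F_i$ be generated by $\omega_0,\dots,\omega_{i-1}$. The variable $G_j\triangleq G(z_j,y_{j-1})$ is bounded and $\mathcal F_j$-measurable.

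*Freezing the feedback.* Fix $j$ in a block and put $i\triangleq j-1-N$. For $i\le l\le j$, define $\tilde X_l$ as follows. For the averaged record, $\tilde X_l\triangleq X_d(t_l)$. For the raw record, replace $e$ and $x$ in $X(t_l)$ by $0$ and $x_d$, and keep the input samples, all of which precede $t_i$.

In both cases, $\tilde X_l$ is $\mathcal F_i$-measurable and $X(t_l)=\tilde X_l+O(h)$. Also, $\theta_l=\theta_i+O(h)$. Evaluating the network at $(\tilde X_l,\theta_i)$ therefore gives $\mathcal F_i$-measurable quantities $\tilde r_l=r_l+O(h)$ and $\tilde z_j=z_j+O(h)$. Iterating (8) yields
$$y_{j-1}\equiv\tilde y+O(Nh),\qquad 
\tilde y\equiv y_i+\sum_{l=i}^{j-2}(\tilde r_l+k_s\mathbf 1)+\sigma\sum_{l=i}^{j-2}\omega_l,$$
where $\tilde y\in Q$. The last sum is independent of $\mathcal F_i$, and the other terms of $\tilde y$ are $\mathcal F_i$-measurable.

*Uniformity of the phase.* Modulo $2k_s$, each element of the dither term has Fourier coefficients $(\sin x_\ell/x_\ell)^N$, where $x_\ell=\pi\ell\sigma/k_s$. The elementary inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$ and Bernoulli's inequality give
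$$\sum_{\ell\ne0}\Big|\frac{\sin x_\ell}{x_\ell}\Big|^N\le\sum_{\ell\ne0}\frac6{Nx_\ell^2}=\frac{2k_s^2}{N\sigma^2}.$$
The elements are independent. Hence the conditional law of $\tilde y$ is within $C\epsilon$ of uniform in total variation.

In particular, $\tilde y$ lies within $CNh$ of a face of $Q$ with conditional probability $O(\epsilon)$. Outside this event, $\|y_{j-1}-\tilde y\|\le CNh$. Since $G$ is bounded and Lipschitz and $G(\tilde z_j,\cdot)$ has mean zero,
$$\big\|\mathbb E[G_j\mid\mathcal F_{j-1-N}]\big\|\le C\epsilon.$$

*Averaging.* It follows that $|\mathbb E\,G_l^\top G_j|\le C\epsilon$ whenever $|j-l|>N$. Thus
$$\mathbb E\Big\|\frac1M\sum_jG_j\Big\|^2\le C\Big(\frac NM+\epsilon\Big)\le C\epsilon.$$
By (11), $\varepsilon(h)\le C(\sigma+h^{1/4}\sigma^{-1/2})\to0$. ∎

### B. Genericity of Condition (N)

Let $f$ and $x_d$ be analytic. Then (N) can fail only if $\ell^\top r(\cdot,\theta)$ is constant for some $\theta\in\Theta$ and nonzero $\ell\in\mathbb Z^n$.

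Add to $f$ a forcing $d(t)$ whose elements lie in the real span of the harmonics $K,\dots,K+\Xi$ of period $T$. This span has dimension $2\Xi+2$. It is claimed that, for large $K$, condition (N) holds for almost every such $d$.

Fix $\ell$, choose $i$ maximizing $|\ell_{(i)}|$, and fix all elements of $d$ except $d_{(i)}$. Suppose that $(d,\theta)$ and $(\tilde d,\tilde\theta)$ both make $\ell^\top r$ constant. The forcing enters $X_d$ only through a moving average, whose $L^2$ operator norm on the span is $O(1/K)$. Subtracting the two identities and removing the mean gives
$$\|d_{(i)}-\tilde d_{(i)}\|_{L^2}\le\frac CK\|d_{(i)}-\tilde d_{(i)}\|_{L^2}+C\|\theta-\tilde\theta\|,$$
with $C$ independent of $\ell$ and $K$.

For $K>2C$, the exceptional $d_{(i)}$ thus form a Lipschitz image of a subset of $\mathbb R^\Xi$, which is a null set. For each $\ell$, the exceptional set of $d$ is closed because $\Theta$ is compact. Fubini's theorem and a countable union over $\ell$ prove the claim. Small forcings preserve Assumption 1 with a smaller margin $c$. ∎
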